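# Bi-Criteria Metric Distortion with Short Ballots: A Threshold at the Dimension of the Electorate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bi-criteria metric distortion, a rule elects a committee, each voter pays her distance to its nearest member, and the total is compared with the cost of the best single candidate. With complete rankings, $\Theta(1/\varepsilon)$ seats are known to be necessary and sufficient for a factor of $1+\varepsilon$. We ask how many seats a deterministic rule needs when it sees only the exact aggregate rankings of $q$ candidates at a time.

We study Euclidean elections without ties whose voters span at most $d$ dimensions, with all positions unknown. If $q\ge d+2$, then $O(1/\varepsilon)$ seats still suffice, with a constant independent of $d$. If $3\le q\le d$, a number of seats independent of the size of the election suffices, but it must be exponential in a power of $1/\varepsilon$. For fixed $q$, the optimal power tends to $1/\lfloor (q-1)/2\rfloor$ as $d$ grows. If $q=2$, no bounded number of seats guarantees a factor below $3$. The remaining case $q=d+1\ge3$ is also exponential when the guarantee must hold in every metric consistent with the observed statistics.

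## 1 Introduction

Voters can usually compare candidates, but they can rarely say how much each candidate would cost them. The metric distortion framework [1] measures what a voting rule loses as a result. Voters and candidates lie in an unknown metric space, and the rule must use rankings to find a candidate of small total distance to the voters. The best factor that a deterministic rule can guarantee is $3$ [1, 11].

Banihashem et al. [2] proposed paying for the missing information with extra seats. Their *1-distortion* compares a committee, in which each voter uses her nearest member, with the best single candidate. They showed that two seats give 1-distortion $1$ on the line, while $k$ seats cannot beat $1+2/k$ in the plane. Peters [17] later obtained $1+O(1/k)$ in every metric space.

That upper bound uses a committee that no outsider beats for more than an $O(1/k)$ fraction of the voters. Checking this property directly means asking a voter to compare an outsider with all $k$ members. The ballot therefore grows with the desired accuracy. In surveys and in preference data for language models, however, a respondent typically ranks only a few options. Can extra seats bring the distortion arbitrarily close to $1$ while the ballot stays short? If so, how many seats does it take?

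We answer these questions for spatial elections. Ballots of three candidates suffice in every fixed dimension, and ballots of two do not. The number of seats drops from exponential to linear when the ballot length passes the dimension of the electorate.

### 1.1 Our contribution

We use the utilitarian objective throughout. An instance is *$d$-dimensional* if it lies in a Euclidean space, its voters lie in an affine subspace of dimension at most $d$, and no voter is equidistant from two candidates. This includes every election in $\mathbb R^d$ without ties.

The *$q$-summary* of an election gives, for every ordering of at most $q$ candidates, the exact fraction of voters who agree with it. We consider deterministic rules that see only this summary, with no limit on running time. Define two committee sizes.

- $K(d,q,\varepsilon)$ is the fewest seats with which such a rule guarantees a factor of $1+\varepsilon$ on all $d$-dimensional instances.
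- $K^*(d,q,\varepsilon)$ is the fewest seats with which it guarantees this factor on every instance, in any metric space, that has the $q$-summary of some $d$-dimensional instance.

Thus $K\le K^*$. In the definition of $K^*$, the data themselves certify the committee, even if the spatial model is wrong. Both quantities are worst cases over all numbers of voters and candidates.

Our first result shows that ballots of length $d+2$ achieve the same rate as complete rankings.

**Theorem 1.** *If $q\ge d+2$, then $K^*(d,q,\varepsilon)\le\lceil 20/\varepsilon\rceil+10$ for every $\varepsilon>0$.*

This is optimal up to a constant factor for $d\ge2$. The planar instances of [2] have no ties and give $K(d,q,\varepsilon)\ge2/\varepsilon$ for every $q$.

Our second result shows that a bounded committee suffices as soon as $q\ge3$.

**Theorem 2.** *Let $d\ge1$, $q\ge3$, $s=\lfloor (q-1)/2\rfloor$ and $0<\varepsilon\le1/2$. Then*
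$$\log K^*(d,q,\varepsilon)=O\big(d\,s\,(s+\log(1/\varepsilon))\,\varepsilon^{-1/s}\big).$$

Below the threshold of Theorem 1, exponentially many seats are necessary.

**Theorem 3.**

*(a) $K(d,2,\varepsilon)=\infty$ for all $d\ge1$ and $\varepsilon<2$. The instances lie in the plane.*

*(b) For every $q\ge3$ there is $c>0$ such that, for all small enough $\varepsilon$,*
$$\log K^*(d,q,\varepsilon)\ge c\,\varepsilon^{-1/(q-1)}\quad\text{whenever } q\le d+1.$$
*The same bound holds for $K$ whenever $q\le d$. The instances lie in $\mathbb R^{q+1}$.*

Finally, no smaller exponent than that of Theorem 2 works in all dimensions.

**Theorem 4.** *Let $q\ge3$, $s=\lfloor (q-1)/2\rfloor$ and $\gamma>0$. There are $d_0$ and $c>0$ such that, for all $d\ge d_0$ and all small enough $\varepsilon$,*
$$\log K(d,q,\varepsilon)\ge c\,\varepsilon^{-1/(s+\gamma)}.$$

| Ballot length | Seats necessary | Seats sufficient |
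|---|---|---|
| $q=2$ | $\infty$ | none |
| $q\ge3$ and $d\ge d_0(q,\gamma)$ | $\exp\Omega(\varepsilon^{-1/(s+\gamma)})$ | $\exp O(\varepsilon^{-1/s}\log\frac1\varepsilon)$ |
| $3\le q\le d$ | $\exp\Omega(\varepsilon^{-1/(q-1)})$ | $\exp O(\varepsilon^{-1/s}\log\frac1\varepsilon)$ |
| $q=d+1$ | $\exp\Omega(\varepsilon^{-1/(q-1)})$, for $K^*$ only | $\exp O(\varepsilon^{-1/s}\log\frac1\varepsilon)$ |
| $q\ge d+2$ | $2/\varepsilon$ [2] | $\lceil20/\varepsilon\rceil+10$ |

*Table 1: Seats needed for 1-distortion $1+\varepsilon$, for fixed $d\ge2$ and $q$, as $\varepsilon\to0$. Unless marked, each bound holds for both $K$ and $K^*$.*

For $K^*$, these results place every pair $(d,q)$ in one of three regimes. For $K$, we leave the growth rate at $q=d+1\ge3$ open.

Theorem 1 rests on an identification result of independent interest. In a $d$-dimensional election, the $(d+2)$-summary determines every candidate's share of first places within every subset of candidates. Below that length these shares are not determined, and Theorem 2 bounds them instead. It builds a committee in which each outsider has a list of members such that most voters rank the outsider near the middle of the list.

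### 1.2 Related works

The closest results are those of Banihashem et al. [2] and Peters [17], both for complete rankings. Peters uses the undominated committees of Charikar et al. [6]. Haghtalab et al. [13] find such committees from sampled voters who each make $\tilde O(k)$ comparisons, with no geometric assumption.

Rules that use only the $q$-summary are the *$q$-tournament rules* of Charikar, Ramakrishnan, Tan and Wang [7], who studied single winners. Goel, Krishnaswamy and Munagala [12] proved a single-winner lower bound of $3$ for $q=2$. Theorem 3(a) is a planar version of their idea for committees. Cai et al. [5] proved single-winner lower bounds for $q=3,4$ by hiding the optimum in a symmetric summary.

Halpern, Hossain and Tucker-Foltz [14] showed that bounded ballots cannot compute plurality or single transferable vote on unrestricted profiles. Ge et al. [10] identify a distribution of linear preferences from two comparisons per voter. Their queries are known vectors, whereas our candidates form a fixed finite set with unknown positions.

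Several of our tools have earlier forms.

- The degree reduction in Section 3 is that of the algebraic proof of Sauer's lemma [19]. It is related to bounded-depth inclusion–exclusion for known halfspaces [16].
- Lemma 9 extends the approximately dominating sets of [4, 8] to signed voter weights, using the proof of [8].
- The iteration in Lemma 10 follows greedy convex approximation in $L_p$ [9].
- The lower bounds reflect the hidden candidate across the electorate, as in [2].
- The exponent $s$ is the one that governs the largest atom of a $(q-1)$-wise independent distribution [3]. Theorem 4 shows that it can be approached in bounded dimension.

## 2 Preliminaries

**Election.** An election has a finite set $V$ of voters, a finite set $C$ of candidates, and a strict ranking $\succ_v$ for each voter. Unless stated otherwise, $\mathbb E$ and $\Pr$ refer to a uniformly random voter. For $x:V\to\mathbb R$, let $\|x\|_p=(\mathbb E|x|^p)^{1/p}$. For distinct candidates $a,b$, define the *comparison*
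$$g_{ab}(v)=\begin{cases}+1&\text{if }a\succ_v b,\\-1&\text{otherwise,}\end{cases}$$
and set $g_{aa}=0$. We write $o\succ_v S$ if $v$ prefers $o$ to every member of $S$.

**Metric space.** An instance is an election with a pseudometric $\operatorname{dist}$ on $V\cup C$ such that $a\succ_v b$ implies $\operatorname{dist}(v,a)\le\operatorname{dist}(v,b)$. In a $d$-dimensional instance, $\operatorname{dist}(v,b)^2-\operatorname{dist}(v,a)^2$ is an affine function of the voter's position. Hence, for $a\ne b$, the comparison $g_{ab}$ is the sign of an affine function on $\mathbb R^d$ that vanishes at no voter.

**Social cost.** For a nonempty committee $S$, let
$$\operatorname{cost}(S)=\mathbb E\min_{a\in S}\operatorname{dist}(v,a),\qquad \mathrm{OPT}=\min_{c\in C}\operatorname{cost}(\{c\}).$$

**Voting rule and distortion.** A rule maps a $q$-summary to a committee. Its 1-distortion on a class of instances is the least $\Delta$ such that its output always costs at most $\Delta\cdot\mathrm{OPT}$.

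**Undominated committees.** A committee $S$ is *$\alpha$-undominated* if $\Pr[o\succ_v S]\le\alpha$ for all $o\notin S$. We use two known results.

**Lemma 5** (Peters [17]). *For $\alpha<1$, an $\alpha$-undominated committee costs at most $\frac{1+\alpha}{1-\alpha}\mathrm{OPT}$ in every consistent pseudometric.*

*Proof.* Let $o$ be optimal, and assume $o\notin S$. A voter who prefers some member of $S$ to $o$ is at distance at least $\operatorname{dist}(o,S)/2$ from $o$. Hence $\operatorname{dist}(o,S)\le2\,\mathrm{OPT}/(1-\alpha)$. These voters pay no more under $S$ than under $o$. The others form at most an $\alpha$ fraction, and each pays at most $\operatorname{dist}(o,S)$ more. ∎

**Lemma 6** (Charikar et al. [6]). *For every $k\ge1$, every election has a $(9.8217/k)$-undominated committee of size at most $k$.*

## 3 Euclidean elections: recovering long comparisons from short ones

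For a set $T$ of ordered pairs of distinct candidates, write $g_T=\prod_{(a,b)\in T}g_{ab}$. For a sign vector $\tau$, write $\tau_W$ for the product of its coordinates in $W$. The following procedure computes $\mathbb E g_T$ from the joint distributions of at most $d+1$ comparisons in $T$. It does not need any positions.

> **Algorithm 1: Moment$(T)$**
>
> 1. If $|T|\le d+1$, read $\mathbb E g_T$ from the data and return it.
> 2. Choose $U\subset T$ with $|U|=d+1$.
> 3. Find an outcome $\tau\in\{\pm1\}^U$ of these comparisons that has frequency zero.
> 4. Return $-\sum_{W\subsetneq U}\tau_{U\setminus W}\cdot\text{Moment}\big(W\cup(T\setminus U)\big)$.

### 3.1 Analysis

We first show that Step 3 succeeds.

**Lemma 7.** *In a $d$-dimensional instance, any $d+1$ comparisons have a joint outcome that no voter exhibits.*

*Proof.* The comparisons are the coordinate signs of an affine map $F:\mathbb R^d\to\mathbb R^{d+1}$. Its image lies in a hyperplane $\{z:\langle\beta,z\rangle=\beta_0\}$ with $\beta\ne0$. Negating the equation if necessary, assume $\beta_0\le0$. Choose signs $\tau_j$ with $\tau_j\beta_j\ge0$. A voter $v$ with outcome $\tau$ would satisfy $\langle\beta,F(v)\rangle>0$, a contradiction. ∎

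**Theorem 8.** *Let $\mathcal E$ be the election of a $d$-dimensional instance, and let $\mathcal E'$ be any election with the same $q$-summary.*

1. *If $q\ge d+2$, then for every candidate $o$, the set $\{a:a\succ_v o\}$ has the same distribution in both elections.*
2. *If $q\ge2d+2$, the two elections have the same distribution of complete rankings.*

*Proof.* For the first claim, consider sets $T$ of pairs of the form $(o,a)$. For the second, consider all sets $T$. In either case, any $d+1$ comparisons in $T$ involve at most $q$ candidates. Steps 1 and 3 therefore use only the summary.

By Lemma 7, Step 3 finds an outcome $\tau$ that is absent from $\mathcal E$. It is also absent from $\mathcal E'$, because the summaries agree. So every voter of either election satisfies
$$0=g_{T\setminus U}\prod_{e\in U}(1+\tau_eg_e)=\sum_{W\subseteq U}\tau_W\,g_{W\cup(T\setminus U)}.$$
Solving for the term $W=U$ and taking expectations gives Step 4. By induction on $|T|$, the algorithm returns $\mathbb E g_T$ in both elections. The moments of a random sign vector determine its distribution, which proves both claims. ∎

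In particular, on $d$-dimensional instances the $(d+2)$-summary determines the outcome of every positional scoring rule and of instant-runoff voting, under a fixed tie-breaking order.

## 4 Euclidean upper bounds

### 4.1 Ballots of length at least $d+2$

*Proof of Theorem 1.* Let $k=\lceil20/\varepsilon\rceil+10$. By Theorem 8, the summary determines $\Pr[o\succ_v S]$ for all $S$ and all $o\notin S$. These values are the same in every election with that summary. The rule can therefore select a $(10/k)$-undominated committee of size at most $k$, which exists by Lemma 6. By Lemma 5, its cost is at most $(1+\frac{20}{k-10})\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT}$. ∎

### 4.2 Ballots of length at least three

Let $p=2s$, so that $p$ is even and $p+1\le q$. Call a list $a_1,\dots,a_N$ of members of $S$, with repetitions allowed, an *$\alpha$-certificate* for $o\notin S$ if
$$\mathbb E\Big[\Big(\frac1N\sum_{j=1}^N g_{oa_j}\Big)^p\Big]\le\alpha. \tag{1}$$

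Each term in the expansion of (1) involves at most $p+1$ candidates, so the summary decides whether (1) holds. The expression inside the expectation is nonnegative, and it equals $1$ whenever $o\succ_v S$. Thus (1) implies $\Pr[o\succ_v S]\le\alpha$ in every election with that summary.

We must show that a bounded committee contains certificates for all outsiders at once. The first step handles a single weighting of the voters. The weights may be negative.

**Lemma 9.** *For every $\varphi:V\to\mathbb R$ and $r>0$, there is a nonempty set $A$ of at most $\lceil2\pi/r^2\rceil$ candidates such that every $o\in C$ has some $a\in A$ with*
$$\mathbb E[\varphi\,g_{oa}]\le r\,\mathbb E|\varphi|.$$

*Proof.* The matrix $(\mathbb E[\varphi g_{oa}])_{o,a}$ is skew-symmetric. By the minimax theorem, some distribution $w$ on $C$ satisfies $\sum_aw_a\mathbb E[\varphi g_{oa}]\le0$ for all $o$.

Draw $\ell=\lceil2\pi/r^2\rceil$ independent samples from $w$, and let $\hat w$ be their empirical distribution. Let $\Delta_v$ be the largest value of $|\hat w(P)-w(P)|$ over prefixes $P$ of $v$'s ranking. The Dvoretzky–Kiefer–Wolfowitz–Massart inequality says that $\Delta_v>u$ with probability at most $2e^{-2\ell u^2}$. Integrating, the mean of $\Delta_v$ over samples is at most $\sqrt{\pi/(2\ell)}\le r/2$. Fix a sample with $\mathbb E[|\varphi(v)|\Delta_v]\le\frac r2\mathbb E|\varphi|$.

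The sum $\sum_aw_ag_{oa}(v)$ is the mass that $v$ ranks below $o$ minus the mass that she ranks above $o$. Replacing $w$ by $\hat w$ changes it by at most $2\Delta_v$. Hence $\sum_a\hat w_a\mathbb E[\varphi g_{oa}]\le r\,\mathbb E|\varphi|$ for all $o$. Take $A$ to be the support of $\hat w$. ∎

We need two further facts. The first is Haussler's packing bound [15]. Suppose a family of subsets of $V$ has VC dimension at most $D$, and any two members differ on more than a $\delta$ fraction of $V$. Then the family has at most $e(D+1)(2e/\delta)^D$ members.

The second is the smoothness inequality
$$\|x+y\|_p^2\le\|x\|_p^2+2\|x\|_p^{2-p}\,\mathbb E[x^{p-1}y]+(p-1)\|y\|_p^2, \tag{2}$$
whose middle term is read as $0$ if $x=0$. To verify it, put $u=x+\theta y$ and differentiate $\|u\|_p^2$ twice in $\theta$. The result is
$$2(2-p)\|u\|_p^{2-2p}(\mathbb E[u^{p-1}y])^2+2(p-1)\|u\|_p^{2-p}\,\mathbb E[u^{p-2}y^2].$$
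The first term is nonpositive, and the second is at most $2(p-1)\|y\|_p^2$ by Hölder's inequality. If $u=0$ for some $\theta$, then $x$ is a multiple of $y$ and (2) is immediate.

**Lemma 10.** *Let $0<\alpha\le1/2$. Every $d$-dimensional instance has a committee $S$ that contains an $\alpha$-certificate for each $o\notin S$ and satisfies*
$$\log|S|=O\big(d\,p\,(p+\log(1/\alpha))\,\alpha^{-2/p}\big).$$

*Proof.* Set $r=\alpha^{1/p}/4$, $\delta=(r/2)^p$ and $N=\lceil p/r^2\rceil$.

*The committee.* Choose a maximal family $\mathcal G$ of comparisons $g_{ab}$, $a\ne b$, any two of which differ on more than a $\delta$ fraction of the voters. By maximality, every such comparison is within $2\delta^{1/p}=r$ of a member of $\mathcal G$ in $\|\cdot\|_p$. Halfspaces in $\mathbb R^d$ have VC dimension $d+1$, so Haussler's bound gives
$$\log(|\mathcal G|+1)=O\big(d(p+\log(1/\alpha))\big).$$

For each function $x$ that is a sum of fewer than $N$ members of $\mathcal G$, let $A_x$ be the set from Lemma 9 with $\varphi=x^{p-1}$. Repetitions and the empty sum are allowed. Put $S=\bigcup_xA_x$. Then
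$$|S|\le\lceil2\pi/r^2\rceil(|\mathcal G|+1)^N,$$
which gives the stated size.

*The certificates.* Fix $o\notin S$ and let $x_0=0$. For $j=0,\dots,N-1$, do the following.

- Choose $a_{j+1}\in A_{x_j}$ as guaranteed for $o$ by Lemma 9.
- Choose $y_{j+1}\in\mathcal G$ with $\|y_{j+1}-g_{oa_{j+1}}\|_p\le r$.
- Set $x_{j+1}=x_j+y_{j+1}$.

Rounding to $\mathcal G$ ensures that every $A_{x_j}$ used here is one of the sets already placed in $S$.

By Lemma 9 and Hölder's inequality,
$$\mathbb E[x_j^{p-1}y_{j+1}]\le r\,\mathbb E|x_j|^{p-1}+r\|x_j\|_p^{p-1}\le2r\|x_j\|_p^{p-1}.$$
Since $\|y_{j+1}\|_p=1$, inequality (2) gives
$$\|x_{j+1}\|_p^2\le(\|x_j\|_p+2r)^2+p.$$
By induction, $\|x_j\|_p\le2rj+\sqrt{pj}$. Therefore
$$\Big\|\frac1N\sum_{j=1}^Ng_{oa_j}\Big\|_p\le r+\frac{\|x_N\|_p}{N}\le3r+\sqrt{p/N}\le4r=\alpha^{1/p}.$$
This is (1). ∎

*Proof of Theorem 2.* Let $\alpha=\varepsilon/3$, and let $N$ be as above. The rule selects a smallest committee that contains an $\alpha$-certificate of length $N$ for every outsider. This choice depends only on the summary, and Lemma 10 bounds its size. The committee is $\alpha$-undominated in every election with that summary. Lemma 5 completes the proof, since $\frac{1+\alpha}{1-\alpha}\le1+\varepsilon$. ∎

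**Remark 11.** Arbitrary tie-breaking must be excluded, as a hiding construction in the style of [5, 12] shows. Give each candidate other than $o$ an independent uniform score in $[0,1]$. Give $o$ the score $0$ with probability $1/4$ and the score $2/3$ otherwise, and rank by increasing score. In any triple containing it, $o$ is first with probability $1/3$ and last with probability $1/3$. So the $3$-summary is uniform, whichever candidate is $o$. On a line, put $o$ and the voters who score it $0$ at $1$, the other voters at $0$, and the other candidates at $-1$. Omitting $o$ then costs a factor of $5/3$.

## 5 Lower bounds on the committee size

### 5.1 Lexicographic elections and pairwise ballots

All our instances have candidate set $C=\{\pm1\}^h$. A voter has a *type* $\sigma\in\{\pm1\}^h$. She prefers $c$ to $c'$ if $c_j=\sigma_j$ at the first coordinate $j$ where they differ. Her favorite is $\sigma$ and her last choice is $-\sigma$.

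Any distribution of types with rational probabilities defines a finite election. Replicating voters gives any finite family of these elections the same number of voters.

**Lemma 12.** *Two distributions of types with equal moments of degree at most $q-1$ give the same $q$-summary.*

*Proof.* Sort any set of at most $q$ candidates in dictionary order. The first coordinate where two of them differ is also the first coordinate where some consecutive pair differs. So a voter's ranking of the set depends on at most $q-1$ fixed coordinates of her type. The joint distribution of these coordinates is determined by the given moments. ∎

Call a distribution of types *$D$-realizable* if there are affine functions $f_1,\dots,f_h$ on $\mathbb R^D$ such that every type in its support equals $(\operatorname{sgn}f_j(y))_{j\le h}$ for some point $y$.

**Lemma 13.** *Let $\mu$ be rational and $D$-realizable.*

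1. *Its election has a $D$-dimensional instance.*
2. *Let $o\in C$, and let $w,w'$ be rational with $0<w<1$ and $0\le w'\le1-w$. For every $\Delta<\frac{1+w}{1-w}$, the election of*
$$w\,\delta_o+w'\delta_{-o}+(1-w-w')\mu$$
*has a $(D+1)$-dimensional instance in $\mathbb R^{D+2}$ in which every committee omitting $o$ costs more than $\Delta\cdot\mathrm{OPT}$.*

*Proof.* We use the following placement. Let $G_c(y)=b_c-2\langle y,y_c\rangle$ be an affine function with $b_c\ge|y_c|^2$. Then the point $(y_c,\sqrt{b_c-|y_c|^2})$ has squared distance $|y|^2+G_c(y)$ from $(y,0)$.

For the first claim, fix one point for each type in the support, and put the voters of that type there. Let $U_c=\sum_j\theta^jc_jf_j$. For small enough $\theta>0$, decreasing order of $U_c$ at each of these finitely many points is the required strict ranking. Place the candidates using $G_c=1-\eta'U_c$, with $\eta'>0$ small enough.

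For the second claim, fix a small $\eta>0$. Rescale $\mathbb R^D$ so that the chosen points have norm at most $\eta$, and add a coordinate $z$. Place the voters as follows.

- The voters drawn from $\mu$ are at their points $(y,0)$.
- The mass $w$ of type $o$ is at $(0,1)$.
- The mass $w'$ of type $-o$ is at $(0,-\eta)$.

Extend $f_j$ to $f_j(y)+\Lambda o_jz$. For large $\Lambda$, every voter's sign vector is her type. Define $U_c$ from the extended functions as before.

Let $e_o=1$, and let $e_c=-1$ for $c\ne o$. Use
$$G_c(y,z)=1+\eta-2e_cz-\eta'U_c(y,z).$$
For small enough $\eta'>0$, the placement is valid and $|\eta'U_c|\le\eta$ at every voter. The squared distance from the voter at $(y,z)$ to $c$ is
$$|y|^2+(z-e_c)^2+\eta-\eta'U_c(y,z).$$
At $z=0$, the ranking is given by $U_c$. At $z=1$, the term $(z-e_c)^2$ only promotes $o$, which is already first. At $z=-\eta$, it only demotes $o$, which is already last. So all rankings are as required, with no ties.

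As $\eta\to0$, the voters at $(0,1)$ approach distance $0$ from $o$ and distance $2$ from every other candidate. All remaining voter–candidate distances approach $1$. Hence $\operatorname{cost}(\{o\})\to1-w$ and $\operatorname{cost}(C\setminus\{o\})\to1+w$. ∎

*Proof of Theorem 3(a).* The distributions $\frac12\delta_o+\frac12\delta_{-o}$ all have zero first moments, so they share one $2$-summary. A rule with fewer than $2^h$ seats omits some $o$ on this summary. Apply Lemma 13 with $D=0$, any point mass $\mu$, $w=w'=\frac12$ and $\Delta=1+\varepsilon<3$. The rule fails on the resulting $1$-dimensional instance in the plane. Since $h$ is arbitrary, no finite number of seats suffices. ∎

### 5.2 Ballots of length at most $d+1$

For longer ballots we need one realizable distribution in which any of the $2^h$ types can be hidden. This reduces to an inequality for polynomials $Q(\sigma)=\sum_{|U|\le t}\hat Q(U)\sigma_U$.

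**Lemma 14.** *Let $\mu$ be $D$-realizable, and let $B\ge1$ be an integer such that*
$$\max_{\sigma\in\{\pm1\}^h}|Q(\sigma)|\le B\,\mathbb E_\mu|Q| \tag{3}$$
*for every real polynomial $Q$ of degree at most $t$. Suppose that either*

- *$q=t+1$, or*
- *$q=t+2$, $t$ is even, and $\mu$ is invariant under $\sigma\mapsto-\sigma$.*

*Then $K^*(D,q,\varepsilon)\ge2^h$ and $K(D+1,q,\varepsilon)\ge2^h$ for all $\varepsilon\le1/(2B)$.*

*Proof.* Replace $\mu$ by a rational distribution with the same support and at least half the mass at each point, preserving symmetry if present. Then (3) holds with $2B$.

Fix $o$. The map $Q\mapsto Q(o)$ is a well-defined linear functional of norm at most $2B$ on a subspace of $L_1(\mu)$. By Hahn–Banach, there is a function $f$ with $|f|\le2B$ and $\mathbb E_\mu[fQ]=Q(o)$ for all $Q$ of degree at most $t$. These conditions form a finite rational linear system, so we may take $f$ rational. Define
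$$\nu_o=\frac1{2B}\,\delta_o+\Big(1-\frac f{2B}\Big)\mu.$$
This measure is nonnegative. It has the same moments as $\mu$ through degree $t$, including total mass $1$.

If $q=t+2$, average $\nu_o$ with its image under $\sigma\mapsto-\sigma$. Its even moments do not change, and its odd moments vanish, as do those of $\mu$. The moments now agree through degree $t+1$.

In both cases, Lemma 12 shows that every $\nu_o$ has the $q$-summary of $\mu$. By the first part of Lemma 13, this is the summary of a $D$-dimensional instance. A rule with fewer than $2^h$ seats omits some $o$ on it.

The distribution $\nu_o$ has the form in the second part of Lemma 13, with $w\ge1/(4B)$ and with its remaining part supported within the support of $\mu$. Since $\frac{1+w}{1-w}>1+2w\ge1+\varepsilon$, the rule fails on a $(D+1)$-dimensional instance with this summary. ∎

We establish (3) by recovering the coefficients of $Q$ from a triangular system.

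**Lemma 15.** *Let $Q$ have degree at most $t$. For $|T|\le t$, let*
$$b_T=\sum_{U\supseteq T}\kappa(T,U)\hat Q(U),$$
*where the complex coefficients satisfy $|\kappa(T,U)|\le1$ and $|\kappa(T,T)|\ge\kappa_0>0$. Then*
$$\max|Q|\le(2^{t+1}/\kappa_0)^{t+1}\sum_T|b_T|.$$

*Proof.* Let $A_j=\sum_T|b_T|+\sum_{|U|\ge j}|\hat Q(U)|$. Solve each equation with $|T|=j$ for $\hat Q(T)$. Every $U$ has at most $2^t$ subsets, so
$$\sum_{|T|=j}|\hat Q(T)|\le2^tA_{j+1}/\kappa_0.$$
Thus $A_j\le(2^{t+1}/\kappa_0)A_{j+1}$. The claim follows from $\max|Q|\le A_0$ and $A_{t+1}=\sum_T|b_T|$. ∎

*Proof of Theorem 3(b).* Let $t=q-1$. Take $h$ hyperplanes in $\mathbb R^t$ such that any $t$ have independent normals and no $t+1$ share a point.

For each $T\subseteq[h]$ with $|T|\le t$, some point lies on exactly the hyperplanes in $T$. Near this point, the signs in $T$ take all $2^{|T|}$ values while the other signs stay fixed. Let $\mu_T$ be uniform on these sign vectors, and let $\mu$ be the average of all the $\mu_T$. Then $\mu$ is $t$-realizable.

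Put $\kappa(T,U)=\mathbb E_{\mu_T}[\sigma_T\sigma_U]$. This is $0$ unless $T\subseteq U$, and it is $1$ when $T=U$. Apply Lemma 15 to $b_T=\mathbb E_{\mu_T}[\sigma_TQ]$. There are at most $(h+1)^t$ sets $T$, so $\sum_T|b_T|\le(h+1)^t\,\mathbb E_\mu|Q|$. Hence (3) holds with
$$B=2^{(t+1)^2}(h+1)^t.$$

Choose the largest $h$ with $2B\le1/\varepsilon$. Then $h=\Omega_q(\varepsilon^{-1/t})$, and Lemma 14 gives $K^*(q-1,q,\varepsilon)\ge2^h$ and $K(q,q,\varepsilon)\ge2^h$. Both quantities are nondecreasing in the dimension. ∎

### 5.3 The optimal exponent in high dimension

With more dimensions, still independent of $h$, we can reduce $B$ to nearly its square root.

**Lemma 16.** *For every integer $s\ge1$ and every $\gamma>0$, there is a dimension $D$ with the following property. For all large $h$, some symmetric $D$-realizable distribution satisfies (3) with $t=2s$ and $B=O(h^{s+\gamma})$.*

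*Proof.* Fix an even integer $r\ge2$, put $R=rt$, and let $D>R$. We choose $r$ and $D$ at the end. Implied constants may depend on $s,r,D$, but not on $h$ or $Q$.

*The directions.* A uniformly random unit vector in $\mathbb R^D$ lies within distance $\rho$ of a fixed $R$-dimensional subspace with probability $O(\rho^{D-R})$. Take $\rho=c\,h^{-(R+1)/(D-R)}$ for a small constant $0<c\le1$. A union bound over at most $h^{R+1}$ events gives unit vectors $u_1,\dots,u_h$, each at distance at least $\rho$ from the span of any $R$ others. Consequently,
$$\Big|\sum_j\tau_ju_j\Big|\ge\rho\max_j|\tau_j|\quad\text{if at most $R$ of the $\tau_j$ are nonzero.} \tag{4}$$
Set $\lambda=2/\rho$.

*The distribution.* Let $\mathcal B$ be the ball of radius $1/2$ about the origin, and define
$$\chi(\xi)=\frac{\operatorname{vol}(\mathcal B\cap(\mathcal B+\xi))}{\operatorname{vol}(\mathcal B)}.$$
By Plancherel's theorem, $\chi$ is the characteristic function of a symmetric random vector $X$ with density proportional to $|\widehat{\mathbf 1_{\mathcal B}}|^2$. It is continuous and nonnegative, equals $1$ at the origin, and vanishes for $|\xi|\ge1$.

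In the rest of this proof, expectations are over $X$. Put
$$\sigma_j=\operatorname{sgn}\langle u_j,X\rangle,\qquad \zeta_j=e^{i\lambda\langle u_j,X\rangle}.$$
The law $\mu$ of $\sigma$ is symmetric and $D$-realizable.

*The triangular system.* For $|T|,|U|\le t$, let $\kappa(T,U)=\mathbb E[\zeta_T\sigma_U]$, where $\zeta_T=\prod_{j\in T}\zeta_j$. The integrals
$$\frac1{i\pi}\int_{\eta<|\tau|<1/\eta}e^{i\tau y}\,\frac{d\tau}\tau$$
are uniformly bounded and tend to $\operatorname{sgn}y$ as $\eta\to0$. By dominated convergence and Fubini's theorem,
$$\kappa(T,U)=\lim_{\eta\to0}\frac1{(i\pi)^{|U|}}\int\chi\Big(\lambda\sum_{j\in T}u_j+\sum_{j\in U}\tau_ju_j\Big)\prod_{j\in U}\frac{d\tau_j}{\tau_j},$$
where each variable ranges over $\eta<|\tau_j|<1/\eta$. Since $|T\cup U|\le2t\le R$, inequality (4) applies to the argument of $\chi$.

If $T\not\subseteq U$, some coefficient in that argument equals $\lambda$. The argument then has norm at least $2$, so $\kappa(T,U)=0$.

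If $T=U$, the integrand vanishes unless $|\lambda+\tau_j|<\lambda/2$ for all $j\in T$. It therefore has constant sign. Moreover, $\chi\ge1/2$ on a box of constant side length around $\tau=(-\lambda,\dots,-\lambda)$. Hence $|\kappa(T,T)|=\Omega(\lambda^{-t})$.

Let $M=\max|Q|$ and $b_T=\mathbb E[\zeta_TQ(\sigma)]$, and write $|b|=(\sum_T|b_T|^2)^{1/2}$. Lemma 15 and Cauchy–Schwarz give
$$M=O\big(\lambda^{t(t+1)}h^{s}\big)\,|b|. \tag{5}$$

*Bounding $|b|$.* We use the standard counting argument for $\Lambda(r)$ sets [18]. Put $F=\sum_T\overline{b_T}\,\zeta_T$. The power $F^{r/2}$ is a combination of monomials of degree at most $R/2$ in the $\zeta_j$.

Distinct such monomials are orthonormal. Indeed, their inner product is $\chi(\lambda\sum_jn_ju_j)$ for a nonzero integer vector $n$ with at most $R$ nonzero entries, and this is $0$ by (4).

Each monomial arises from $O(1)$ tuples $(T_1,\dots,T_{r/2})$, because every $T_j$ must be a subset of its variables. Applying Cauchy–Schwarz to each coefficient gives
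$$\mathbb E|F|^r=\mathbb E|F^{r/2}|^2=O(|b|^r).$$
By Hölder's inequality and $|Q|\le M$,
$$|b|^2=\mathbb E[QF]\le\big(\mathbb E|Q|^{r/(r-1)}\big)^{1-1/r}\big(\mathbb E|F|^r\big)^{1/r}=O\big(M^{1/r}(\mathbb E|Q|)^{1-1/r}\,|b|\big).$$

The claim is trivial for $Q=0$. Otherwise, divide by $|b|$, substitute into (5), and solve for $M$:
$$M=O\Big(\big(\lambda^{t(t+1)}h^s\big)^{r/(r-1)}\Big)\,\mathbb E_\mu|Q|.$$
The exponent of $h$ in this bound is
$$\frac r{r-1}\Big(s+\frac{t(t+1)(R+1)}{D-R}\Big).$$
Choosing first $r$ and then $D$ large enough makes it at most $s+\gamma$. ∎

*Proof of Theorem 4.* With $t=2s$, we have $q\in\{t+1,t+2\}$. Lemmas 14 and 16 give $K(D+1,q,\varepsilon)\ge2^h$ whenever $h$ is large and $\varepsilon\le c'h^{-(s+\gamma)}$, for a constant $c'>0$. Take $d_0=D+1$ and the largest such $h$. ∎
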